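\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\mathrm d}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\w}{\mathfrak w}
\newcommand{\VB}{V_{\rm BbB}}
\newcommand{\VM}{V_{\rm MiVI}}
\newcommand{\VI}{V_{\rm init}}

\title{Sharp Variance Lower Bounds for Bayesian Neural Networks trained with Shared Reparametrization Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Minimal VI} algorithm trains a wide two-layer Bayesian neural network with two Gaussian vectors per step, shared by all neurons. Its central limit theorem is driven by a larger noise than that of \emph{Bayes-by-Backprop}. We determine how much of the resulting excess variance can be avoided. For every $K$, we find the smallest limiting variance among schemes that use $K$ vectors per pass, chosen independently of the data, with arbitrary dependence across steps and neurons. For ridge activations with isotropic inputs in dimension $d$, no such scheme with two vectors per step removes more than a fraction $1/d$ of the excess, and this fraction is sharp. For $\tanh$ networks with noisy labels, no bounded $K$ reaches the variance of Bayes-by-Backprop. We also find the optimal variance when a fixed table of vectors is recycled. With the total budget of Minimal VI, recycling leaves at most a fraction $1/d$ of the excess. Finally, two vectors per step remove the whole excess if their scheduling may depend on the data.
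\end{abstract}

\tableofcontents

\section{Introduction}

Variational inference trains a Bayesian neural network (BNN) by stochastic gradient steps on the evidence lower bound. Each step has two sources of randomness: the data point, and the Gaussian vectors through which the weights are sampled. \emph{Bayes-by-Backprop} (BbB) \cite{blundell} draws one vector per neuron and per step. For two-layer networks with $N$ neurons, Descours, Huix, Guillin, Michel, Moulines and Nectoux \cite{colt} proposed \emph{Minimal VI} (MiVI), in which all neurons share one vector in the forward pass and another in the backward pass. They proved that both algorithms have the same limit as $N\to\infty$.

In \cite{clt}, the same authors obtained the corresponding central limit theorems (CLT). BbB fluctuates as if the Gaussian integrals were computed exactly, whereas the limit equation of MiVI has a larger driving noise. They left open whether the variances of the solutions are ordered in the same way. Their experiments indicate that they are, and that MiVI still needs far fewer Gaussian vectors to reach a given variance.

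We ask whether this excess variance is necessary. MiVI draws independent vectors at each step, while the parameters move only by $O(1/N)$. One may therefore hope to correlate successive vectors, by antithetic, stratified or quasi-Monte Carlo sampling, so that their errors cancel before the parameters have moved. The obstacle is that the error made at a step is a function of the data point used at that step. Later vectors that do not know this point can cancel only the average of the error over the data. Our contributions make this precise:
\begin{itemize}
\item For every $K$, we prove a lower bound on the fluctuations of all data-independent schemes with $K$ vectors per pass, and we construct a scheme that attains it (Theorem~\ref{th.K}). The noise need only be Gaussian on time average, with a moment bound. No independence across steps and no rate of equidistribution are assumed.
\item We show that MiVI is nearly optimal in its class. For every ridge activation and every observable, the removable fraction of its excess variance is at most the top eigenvalue of the second moment matrix of the input direction. For $\tanh$ networks with noisy labels, the CLT of BbB can be reached if and only if $K\to\infty$ (Theorem~\ref{th.size}).
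\item We find the optimal variance when the \emph{total} number of Gaussian vectors is prescribed, which is the cost used in \cite{clt}. For this cost MiVI is far from optimal (Theorem~\ref{th.table}).
\item We show that independence from the data cannot be dropped from the lower bound (Theorem~\ref{th.aware}).
\end{itemize}

Section~\ref{sec.setting} defines the schemes and computes the limiting variances of BbB and MiVI, which confirms the ordering. Section~\ref{sec.main} states the main results. Section~\ref{sec.ex} gives two examples showing that the constants are sharp. The other proofs are in the appendix.

\paragraph{Related works.}
CLTs for non-Bayesian two-layer networks were proved in \cite{ss,jmlr}. Their limiting variance was recently expressed through a backward equation in \cite{uq}. We use the same duality, written along characteristics. Beyond \cite{colt,clt}, the only study of MiVI that we know of is the numerical work \cite{cnn} on convolutional networks. None of these works gives a lower bound over a class of schemes.

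Quasi-Monte Carlo and antithetic sampling were applied to variational inference in \cite{qmc,anti}. The effect of sharing a perturbation across a minibatch on the variance of one gradient is analysed in \cite{local,flipout}, and \cite{kim} gives convergence guarantees for such gradients. The closest observation to ours is that of \cite{joint}: a control variate aimed at one source of noise leaves the other in place. Fixed pools of Gaussian vectors appear in \cite{es,dadvi}. Our optimal schemes use Latin hypercube sampling \cite{lhs}, which Stein \cite{stein} showed to remove the additive part of the Hoeffding decomposition \cite{hoeffding}. Theorem~\ref{th.K} gives a matching converse for the nonlinear training dynamics.

\section{Setting and mean-field limit}\label{sec.setting}

\subsection{Variational inference and evidence lower bound}

Let $\mathsf X\subset\R^d$ and $\mathsf Y\subset\R$ be compact, and write $\xi=(x,y)\in\mathsf D:=\mathsf X\times\mathsf Y$. The network is $x\mapsto\frac1N\sum_is(w^i,x)$. Neuron $i$ has a parameter $\theta^i=(m^i,\rho^i)\in\R^{d+1}$ and a weight $w^i=m^i+g(\rho^i)z^i$, where $g(\rho)=\log(1+e^\rho)$ and the $z^i$ are independent with law $\gamma=\mathfrak N(0,I_d)$. Set $\phi(\theta,z,x)=s(m+g(\rho)z,x)$. The regularized evidence lower bound is
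$$-\frac12\E\Big|y-\frac1N\sum_i\phi(\theta^i,z^i,x)\Big|^2-\frac1N\sum_i\mathscr D(\theta^i),$$
where $\mathscr D$ is the Kullback--Leibler divergence to the prior $\mathfrak N(m_0,\sigma_0^2I_d)$:
$$\mathscr D(\theta)=\frac{|m-m_0|^2}{2\sigma_0^2}+\frac d2\Big(\frac{g(\rho)^2}{\sigma_0^2}-1-\log\frac{g(\rho)^2}{\sigma_0^2}\Big).$$
The second and third derivatives of $\mathscr D$ are bounded. We assume throughout:
\begin{itemize}
\item[\textbf{A1.}] The data $\xi_k=(x_k,y_k)$, $k\ge0$, are i.i.d.\ with law $\pi$ on $\mathsf D$.
\item[\textbf{A2.}] The function $s$ and all its derivatives in $w$ are bounded and continuous on $\R^d\times\mathsf X$.
\item[\textbf{A3.}] The $\theta_0^i$ are i.i.d., independent of the data, with a law $\mu_0$ of compact support $\mathsf S$.
\end{itemize}
This is the setting of \cite{clt} with the Gaussian reparametrization, except that we need no derivatives in $x$. We fix a learning rate $\kappa>0$, a horizon $T>0$, and a smooth observable $f:\R^{d+1}\to\R$ with bounded first and second derivatives. We write $n=\lfloor NT\rfloor$, $t_k=k/N$, $\gamma^2=\gamma\otimes\gamma$ and $\langle F,\nu\rangle=\int F\,\di\nu$. Unless otherwise indicated, sums run over $0\le k<n$ and $1\le i,j\le N$.

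\subsection{Stochastic gradient descent and sampling schemes}

For $z=(z^1,z^2)\in\R^{2d}$, let
$$b(\theta,\theta',\xi,z)=-\kappa\big(\phi(\theta',z^1,x)-y\big)\nabla_\theta\phi(\theta,z^2,x)-\kappa\nabla\mathscr D(\theta).$$
A \emph{scheme} specifies, for each $N$, random probability measures $P_k^i$ and $Q_k^i$ on $\R^d$. These are the integration rules used by neuron $i$ at step $k$ in the forward and backward passes. The parameters evolve by
\begin{equation}\label{eq.sgd}
\theta_{k+1}^i=\theta_k^i+\frac1{N^2}\sum_j\big\langle b(\theta_k^i,\theta_k^j,\xi_k,\cdot),\omega_k^{ij}\big\rangle,\qquad\omega_k^{ij}=P_k^j\otimes Q_k^i.
\end{equation}
With i.i.d.\ vectors $\mathsf Z_k^i\sim\gamma$, BbB is the scheme $P_k^i=Q_k^i=\delta_{\mathsf Z_k^i}$, and MiVI is the scheme $P_k^i=\delta_{\mathsf Z_k^1}$, $Q_k^i=\delta_{\mathsf Z_k^2}$. Put $\bar P_k=\frac1N\sum_iP_k^i$ and $\bar Q_k=\frac1N\sum_iQ_k^i$.

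\begin{definition}
A scheme is a \emph{$K$-point scheme} if every $\bar P_k$ and every $\bar Q_k$ has at most $K$ atoms. It is \emph{exogenous} if the family of all its rules is independent of the data and the initialization. It is \emph{admissible} if:
\begin{itemize}
\item[\textbf{S1.}] The sequence $M_N=\max_i\frac1N\sum_k\langle|\cdot|^{12},P_k^i+Q_k^i\rangle$ is tight.
\item[\textbf{S2.}] For all $t\le T$ and $F\in\mathcal C_b(\R^{2d})$,
$$\frac1{N^2}\sum_{i,j}\Big|\frac1N\sum_{k<\lfloor Nt\rfloor}\langle F,\omega_k^{ij}-\gamma^2\rangle\Big|\to0\quad\text{in probability.}$$
\end{itemize}
\end{definition}

Condition \textbf{S2} says that a typical pair of neurons sees independent Gaussian vectors on time average. Some such condition is needed, since the choice $P_k^i=Q_k^i=\delta_0$ trains a different model. MiVI is an admissible exogenous one-point scheme. The definition also allows deterministic sequences, Markov chains, recycled vectors, weighted cubature rules, and any assignment of the $K$ vectors to the neurons. The rules may be tailored to $s$, $\pi$, $\mu_0$, $f$ and $T$.

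\subsection{Mean-field limit and limiting variances}

We write $\E_\xi,\Var_\xi$ for integration over $\xi\sim\pi$, and $\E_z,\Var_z$ for integration over $z\sim\gamma^2$. Let $\bar b=\E_\xi\E_zb$, and let $\partial_1,\partial_2$ denote the Jacobians in $\theta,\theta'$. For $u\in\mathsf S$, define the mean-field flow and its adjoint by $\Phi_0(u)=u$, $p_T(u)=\nabla f(\Phi_T(u))$, and
\begin{align}
\partial_t\Phi_t(u)&=\int\bar b(\Phi_t(u),\Phi_t(u'))\,\mu_0(\di u'),\nonumber\\
-\partial_tp_t(u)&=\int\big[\partial_1\bar b(\Phi_t(u),\Phi_t(u'))^{\top}p_t(u)+\partial_2\bar b(\Phi_t(u'),\Phi_t(u))^{\top}p_t(u')\big]\mu_0(\di u').\label{eq.adj}
\end{align}
These are Lipschitz differential equations in $\mathcal C(\mathsf S,\R^{d+1})$, and their solutions are $\mathcal C^2$ in time. The image $\bar\mu_t$ of $\mu_0$ by $\Phi_t$ is the mean-field limit of \cite{colt}. By Lemma~\ref{le.stab} below, it is the limit of every admissible exogenous scheme. We study $\langle f,\eta_T^N\rangle$, where
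$$\mu_T^N=\frac1N\sum_i\delta_{\theta_n^i},\qquad\eta_T^N=\sqrt N(\mu_T^N-\bar\mu_T).$$

The influence on the observable of a step made at time $t$ is
\begin{equation}\label{eq.h}
h_t(\xi,z)=-\kappa\big(\langle\phi(\cdot,z^1,x),\bar\mu_t\rangle-y\big)\,a_t(x,z^2),
\end{equation}
where $a_t(x,z^2)=\int p_t(u)\cdot\nabla_\theta\phi(\Phi_t(u),z^2,x)\,\mu_0(\di u)$. The influence of an initial parameter is
$$\psi(u')=f(\Phi_T(u'))+\int\Psi(u,u')\,\mu_0(\di u),\qquad\Psi(u,u')=\int_0^Tp_t(u)\cdot\bar b(\Phi_t(u),\Phi_t(u'))\,\di t.$$
Set $\VI=\Var_{\mu_0}(\psi)$.

\begin{proposition}\label{pr.var}
For BbB and MiVI, $\langle f,\eta_T^N\rangle$ converges in distribution to centered Gaussian laws with respective variances
$$\VB=\VI+\int_0^T\Var_\xi(\E_zh_t)\,\di t,\qquad\VM=\VI+\int_0^T\Var_{\xi,z}(h_t)\,\di t.$$
\end{proposition}

The convergence is due to \cite{clt}, and the formulas are the Bayesian counterparts of those of \cite{uq}. They show that the ordering of the driving noises carries over to the solutions, because
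$$\Delta:=\VM-\VB=\int_0^T\E_\xi\Var_z(h_t)\,\di t\ \ge\ \Delta_0:=\int_0^T\Var_z(\E_\xi h_t)\,\di t\ \ge\ 0.$$
Here $\Delta_0$ is the part of the excess due to the noise alone, and $\Delta-\Delta_0$ is the part due to its interaction with the data.

\section{Main results: sharp lower bounds}\label{sec.main}

Let $\mathcal R_K$ be the set of pairs $(P,Q)$ of probability measures on $\R^d$ with at most $K$ atoms each. It is a Polish space for the Wasserstein distance $\mathsf W_2$. Call a law $\Lambda$ on $\mathcal R_K$ \emph{unbiased} if $\E_\Lambda[P\otimes Q]=\gamma^2$, and define
\begin{equation}\label{eq.VK}
v_K(t)=\inf_{\Lambda\text{ unbiased}}\E_\Lambda\Var_\xi\langle h_t(\xi,\cdot),P\otimes Q\rangle,\qquad V_K=\VI+\int_0^Tv_K(t)\,\di t.
\end{equation}
For $K=1$ there is only one unbiased law, and the law of total variance gives
$$V_1=\VM-\Delta_0=\VB+(\Delta-\Delta_0).$$

\begin{theorem}\label{th.K}
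Let $K\ge1$ and $G\sim\mathfrak N(0,1)$.
\begin{enumerate}
\item Every admissible exogenous $K$-point scheme satisfies, for all $a>0$,
\begin{equation}\label{eq.lower}
\limsup_{N\to\infty}\ \sup_{c\in\R}\ \Pb\big(|\langle f,\eta_T^N\rangle-c|\le a\big)\le\Pb\big(\sqrt{V_K}\,|G|\le a\big).
\end{equation}
In particular, $\liminf_N\Var\langle f,\eta_T^N\rangle\ge V_K$.
\item There is such a scheme for which $\langle f,\eta_T^N\rangle$ converges in distribution to $\mathfrak N(0,V_K)$. In this scheme, each neuron uses a single vector in each pass.
\end{enumerate}
\end{theorem}

The next result locates $V_K$ between $\VB$ and $\VM$. Let $\hat x=x/|x|$, with $\hat0=0$, and let $\lambda$ be the largest eigenvalue of $\E_\xi[\hat x\hat x^\top]$. For isotropic directions, for instance when $x$ is uniform on $[-1,1]^d$ or on the sphere, $\lambda=1/d$.

\begin{theorem}\label{th.size}
\begin{enumerate}
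\item For every $K$, $0\le V_K-\VB\le\Delta/K$.
\item If $s(w,x)=\sigma(w\cdot x)$ for some function $\sigma$, then $\Delta_0\le\lambda\Delta$. Equivalently,
$$V_1-\VB\ge(1-\lambda)(\VM-\VB).$$
\item Let $s(w,x)=\tanh(w\cdot x)$. Assume that the support of the input law has nonempty interior, that $\Var(y|x)>0$ a.s., and that $\VB>\VI$. Then $V_K>\VB$ for every $K$. Moreover, given positive integers $(K_N)$, an admissible exogenous $K_N$-point scheme with limit $\mathfrak N(0,\VB)$ exists if and only if $K_N\to\infty$.
\end{enumerate}
\end{theorem}

The constants $1/K$ and $\lambda$ cannot be improved (Section~\ref{sec.ex}). The condition $\VB>\VI$ says that the observable is sensitive to the data. With noisy labels, it holds as soon as $\langle a_T(x,\cdot),\gamma\rangle\neq0$ for one $x$ in the support. The experiments of \cite{clt} also have random output weights. For activations with such extra coordinates, item 2 applies to the part of the excess due to the input weights (Remark~\ref{re.out}).

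We now constrain the total number of vectors instead. A \emph{table scheme with budget $\beta\in(0,\infty)$} draws i.i.d.\ vectors $\zeta_1,\dots,\zeta_{L_N}\sim\gamma$, where $L_N/N\to\beta$, and uses
$$P_k^i=\delta_{\zeta_{I_k^i}},\qquad Q_k^i=\delta_{\zeta_{J_k^i}}.$$
The array of indices, the table, the data and the initialization are independent. We also require that entries are not overused: for some $C$ and all $N$, $k$ and $i\ne j$,
\begin{equation}\label{eq.T}
\Pb(I_k^j=J_k^i)\le\frac CN,\qquad\sum_{l<n}\Pb\big(\{I_k^j,J_k^i\}\cap\{I_l^j,J_l^i\}\ne\emptyset\big)\le C.
\end{equation}
MiVI is a table scheme with budget $2T$. For $\zeta\in\R^d$, put
$$h_t^1(\zeta)=\E_{\xi,z}[h_t\,|\,z^1=\zeta],\qquad h_t^2(\zeta)=\E_{\xi,z}[h_t\,|\,z^2=\zeta],\qquad H=\int_0^T(h_t^1+h_t^2)\,\di t.$$

\begin{theorem}\label{th.table}
Every table scheme with budget $\beta$ satisfies
$$\liminf_{N\to\infty}\Var\langle f,\eta_T^N\rangle\ge V(\beta):=\VB+\frac{\Var_\gamma(H)}\beta.$$
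If all the indices are independent and uniform, $\langle f,\eta_T^N\rangle$ converges in distribution to $\mathfrak N(0,V(\beta))$. Moreover, $V(2T)-\VB\le\Delta_0$.
\end{theorem}

The two features of MiVI thus have very different prices. For ridge activations and isotropic inputs, using two vectors per step forces an excess of at least $(1-1/d)\Delta$. Using $2NT$ vectors in total forces an excess of at most $\Delta/d$. Theorem~\ref{th.table} counts only Gaussian vectors: the optimal scheme must also store the table and draw the indices.

Our last result shows that exogeneity is essential in Theorem~\ref{th.K}.

\begin{theorem}\label{th.aware}
There is an admissible one-point scheme, which chooses its vectors at step $k$ using $\xi_0,\dots,\xi_k$ and auxiliary randomness, such that $\langle f,\eta_T^N\rangle$ converges in distribution to $\mathfrak N(0,\VB)$. For each fixed $k$, its pair of vectors has law $\gamma^2$ and is independent of the data.
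\end{theorem}

The proofs do not use the Hilbertian method of \cite{clt}, because two difficulties arise for a general admissible scheme. First, the noise has no martingale structure, and the coefficients of the linearized dynamics oscillate. We handle this by a pathwise linearization with block averaging, in the spirit of stochastic approximation with correlated noise \cite{ky}. Second, $\eta_T^N$ need not be tight, so we cannot linearize around $\bar\mu$. For the lower bound we condition on the whole noise, and linearize around independent particles driven by that noise.

\section{Two explicit examples}\label{sec.ex}

Take the prior $\mathfrak N(0,I_d)$ and $\mu_0=\delta_{\theta_*}$, where $\theta_*=(0,\rho_*)$ and $g(\rho_*)=1$. Let $s(w,x)=\sigma(w\cdot x)$ and $\E[y|x]=\E\sigma(|x|G)$. Then $\bar\mu_t=\delta_{\theta_*}$, $\VI=0$, and \eqref{eq.adj} gives
$$p_t=e^{-\kappa(T-t)\mathsf H}\nabla f(\theta_*),\qquad\mathsf H=\nabla^2\mathscr D(\theta_*)+\E_\xi\big[\langle\nabla_\theta\phi(\theta_*,\cdot,x),\gamma\rangle^{\otimes2}\big],$$
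with $\nabla^2\mathscr D(\theta_*)=\mathrm{diag}(I_d,2d\,g'(\rho_*)^2)$.

\paragraph{The constant $\lambda$ is sharp.}
Let $\hat x$ have any law on the unit sphere, let $\Sigma=\E[\hat x\hat x^\top]$, and let $v$ be a unit top eigenvector of $\Sigma$. Take $x=\varepsilon\hat x$, $y=0$, $\sigma=\tanh$ and $f(\theta)=v\cdot m$. As $\varepsilon\to0$,
$$\varepsilon^{-2}h_t\to-\kappa e^{-\kappa(T-t)}(z^1\cdot\hat x)(v\cdot\hat x)$$
in $L^2(\pi\otimes\gamma^2)$, uniformly in $t$. Hence $\Delta_0/\Delta\to|\Sigma v|^2/(v\cdot\Sigma v)=\lambda$.

In this example $\E_zh_t=0$, so $\VB=0$. If $\lambda<1$, every admissible exogenous one-point scheme therefore has nondegenerate fluctuations at a scale where BbB has none.

\paragraph{The constant $1/K$ is sharp.}
Let $x$ be uniform on the unit sphere, $\sigma=\cos$, $f(\theta)=\rho$, and $y=e^{-1/2}+\tau\epsilon$, where $\epsilon$ is an independent uniform sign. The matrix $\mathsf H$ is block diagonal. Hence, for some $c_t>0$,
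$$h_t=c_t\big(\cos(z^1\cdot x)-e^{-1/2}-\tau\epsilon\big)\chi(z^2\cdot x),\qquad\chi(v)=v\sin v.$$
Let $A=\int_0^Tc_t^2\,\di t$, $\chi_0=\chi-\E\chi(G)$ and $\alpha=\Var\chi(G)$. Then
$$\Delta=A\big(\tau^2\alpha+\Var(\cos G)\,\E\chi(G)^2\big).$$
Keeping only the variance over $\epsilon$ in the identity \eqref{eq.pyth} below gives
$$V_K-\VB\ge A\tau^2\inf_{\Lambda\text{ unbiased}}\E_\Lambda\E_x\Big(\sum_{r\le K}q_r\chi_0(z_r\cdot x)\Big)^2,\qquad Q=\sum_{r\le K}q_r\delta_{z_r}.$$

We bound the infimum as $d\to\infty$, by a positivity argument of the kind used for spherical designs \cite{dgs}. Call $z\in\R^d$ good if $||z|^2/d-1|\le d^{-1/4}$, and bad otherwise. The bad set has $\gamma$-measure $o(1)$. By unbiasedness and Jensen's inequality, the bad atoms have expected mass $o(1)$ and contribute $o(1)$ in $L^2$ to the sum, uniformly in $\Lambda$.

Write $x=W/|W|$ with $W\sim\gamma$. Then $z\cdot x-\hat z\cdot W\to0$ in $L^4$, uniformly over good $z$. Thus, uniformly over good $z$ and $z'$,
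$$\E_x[\chi_0(z\cdot x)\chi_0(z'\cdot x)]=\mathsf k(\hat z\cdot\hat z')+o(1),$$
where $\mathsf k(r)$ is the covariance of $\chi$ at two standard Gaussian variables with correlation $r$. Since $\chi$ is even, its Hermite expansion shows that $\mathsf k\ge0$. Also $\mathsf k(1)=\alpha$. The sum over the good atoms therefore has second moment at least
$$\alpha\sum_{\rm good}q_r^2-o(1)\ge\frac\alpha K\Big(\sum_{\rm good}q_r\Big)^2-o(1).$$
So the infimum is at least $\alpha/K-o(1)$. Letting $d\to\infty$ and then $\tau\to\infty$ brings $(V_K-\VB)/\Delta$ arbitrarily close to $1/K$.

\section{Conclusion}

The excess variance of Minimal VI splits into a pure noise term and an interaction between noise and data. Correlating the vectors in time can remove the first term and nothing more. For ridge activations with isotropic inputs in high dimension, the second term dominates. Removing it requires either an unbounded number of distinct vectors per step, which may be recycled, or a schedule that depends on the data. Our bounds concern a fixed horizon and the update \eqref{eq.sgd}. They do not cover control variates, signed weights or several passes over the data.

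\appendix
\section{Proofs of the main results}

Constants $C$ and $C_M$ do not depend on $N$. Let $\w(z)=1+|z^1|+|z^2|$, $\Gamma=\pi\otimes\gamma^2$ and $\nu_k^{ij}=\delta_{\xi_k}\otimes\omega_k^{ij}$. By \textbf{A2}, with $\mathrm D$ the derivative in $(\theta,\theta')$,
\begin{equation}\label{eq.b}
|b+\kappa\nabla\mathscr D(\theta)|\le C\w,\qquad|\mathrm Db|\le C\w^2,\qquad|\mathrm D^2b|\le C\w^3.
\end{equation}
Put $\ell_k^{ij}=\langle\w^3,\omega_k^{ij}\rangle$ and $\E_M[\,\cdot\,]=\E[\,\cdot\,\mathbf 1_{M_N\le M}]$. On the event $\{M_N\le M\}$, for all $i,j$,
\begin{equation}\label{eq.ell}
\frac1N\sum_k(\ell_k^{ij})^4\le C_M,\qquad\text{and hence}\qquad\max_k\ell_k^{ij}\le C_MN^{1/4}.
\end{equation}
We equip $(\R^{d+1})^N$ with the inner product $(X,X')=\frac1N\sum_iX^i\cdot X'^i$ and its norm $\|\cdot\|$. With $\Theta_k=(\theta_k^i)_i$, the update \eqref{eq.sgd} reads
$$\Theta_{k+1}=\Theta_k+\frac1NB_k(\Theta_k),\qquad B_k(X)^i=\frac1N\sum_j\langle b(X^i,X^j,\cdot),\nu_k^{ij}\rangle.$$
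Set $\bar X_k^i=\Phi_{t_k}(\theta_0^i)$ and $\mathbf p_k^i=p_{t_k}(\theta_0^i)$.

We will use two facts about the initialization. If $F^{ij}\in L^2(\mu_0\otimes\mu_0)$ are centered, then
\begin{equation}\label{eq.pairs}
\E\Big|\frac1{N^2}\sum_{i\ne j}F^{ij}(\theta_0^i,\theta_0^j)\Big|^2\le\frac4{N^3}\sum_{i\ne j}\|F^{ij}\|_{L^2}^2,
\end{equation}
because disjoint pairs give independent terms, and each pair meets at most $4N$ pairs. Next, for a kernel $F$, write $F^\circ(u,u')=F(u,u')-\langle F(u,\cdot),\mu_0\rangle$. The Hoeffding decomposition of the bounded kernel $\Psi^\circ$ gives
\begin{equation}\label{eq.init}
\sqrt N\Big[\frac1N\sum_if(\Phi_T(\theta_0^i))-\langle f,\bar\mu_T\rangle+\frac1{N^2}\sum_{i,j}\Psi^\circ(\theta_0^i,\theta_0^j)\Big]=\mathcal I_N+o_\Pb(1),
\end{equation}
where $\mathcal I_N=N^{-1/2}\sum_i(\psi(\theta_0^i)-\langle\psi,\mu_0\rangle)$.

\subsection{Stability and linearization}

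In this subsection we assume \textbf{S1} and the following condition: for all $t\le T$ and $F\in\mathcal C_b(\mathsf D\times\R^{2d})$,
\begin{equation}\label{eq.E}
\frac1{N^2}\sum_{i,j}\Big|\frac1N\sum_{k<\lfloor Nt\rfloor}\langle F,\nu_k^{ij}-\Gamma\rangle\Big|\to0\quad\text{in probability.}
\end{equation}
It holds for admissible exogenous schemes. Indeed, conditionally on the rules, replacing $\delta_{\xi_k}$ by $\pi$ changes each inner average by $O(N^{-1/2})$ in $L^2$, and \textbf{S2} applies to $\E_\xi F$.

\begin{lemma}\label{le.unif}
Let $F$ be continuous on $[0,T]\times\mathsf S^2\times\mathsf D\times\R^{2d}$, with $|F|\le C\w^3$. Then, in probability,
$$\frac1{N^2}\sum_{i,j}\ \sup_{k\le n,\ u,u'\in\mathsf S}\Big|\frac1N\sum_{l<k}\langle F(t_l,u,u',\cdot),\nu_l^{ij}-\Gamma\rangle\Big|^2\to0.$$
The same holds with $\pi\otimes\omega_l^{ij}$ in place of $\nu_l^{ij}$.
\end{lemma}

\begin{proof}
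Multiply $F$ by a continuous, compactly supported cutoff in $z$, equal to $1$ for $|z|\le R$. This changes each inner average by at most $C(1+M_N)R^{-9}$. The truncated function is uniformly continuous. Up to an arbitrarily small error, we may therefore take it piecewise constant in time, and restrict $(u,u')$ and $t_k$ to finite grids. Finitely many applications of \eqref{eq.E} then give the claim without the square. Each inner average is at most $C(1+M_N)$, so the claim follows. For the last statement, apply the first one to $\E_\xi F$.
\end{proof}

A \emph{reference} is a random sequence $(X_k)_{k\le n}$ in $(\R^{d+1})^N$ with $X_0=\Theta_0$. Its residual and its error are
$$r_k=B_k(X_k)-N(X_{k+1}-X_k),\qquad e_k=\Theta_k-X_k,$$
so that
\begin{equation}\label{eq.e}
e_{k+1}-e_k=\frac1N\big[B_k(\Theta_k)-B_k(X_k)+r_k\big].
\end{equation}
The residual of the reference $\bar X$ is $\bar D_k+\bar E_k+O(1/N)$, where
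\begin{equation}\label{eq.DE}
\bar D_k^i=\frac1N\sum_j\langle b(\bar X_k^i,\bar X_k^j,\cdot),\nu_k^{ij}-\Gamma\rangle,\qquad
\bar E_k^i=\frac1N\sum_j\bar b(\bar X_k^i,\bar X_k^j)-\langle\bar b(\bar X_k^i,\cdot),\bar\mu_{t_k}\rangle.
\end{equation}
By independence of the $\theta_0^i$, $\E\|\bar E_k\|^2\le C/N$.

\begin{lemma}\label{le.stab}
For every reference and all $l<k\le n$, on $\{M_N\le M\}$,
\begin{equation}\label{eq.stab}
\Big\|e_k-e_l-\frac1N\sum_{q=l}^{k-1}r_q\Big\|^2\le\frac{C_M}N\sum_{q=l}^{k-1}\|e_q\|^2.
\end{equation}
Moreover, $\max_{k\le n}\E_M\|\Theta_k-\bar X_k\|^2\to0$ for every $M$.
\end{lemma}

\begin{proof}
By \eqref{eq.b},
$$|B_q(\Theta_q)^i-B_q(X_q)^i|\le\frac CN\sum_j\ell_q^{ij}(|e_q^i|+|e_q^j|).$$
Sum \eqref{eq.e}, apply the Cauchy--Schwarz inequality in $(q,j)$, use \eqref{eq.ell}, and average over $i$. This gives \eqref{eq.stab}. With $l=0$, Gronwall's lemma yields
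\begin{equation}\label{eq.gron}
\max_{k\le n}\E_M\|e_k\|^2\le C_M\max_{k\le n}\E_M\Big\|\frac1N\sum_{q<k}r_q\Big\|^2.
\end{equation}
For $X=\bar X$, the right-hand side tends to $0$ by \eqref{eq.DE}, Lemma~\ref{le.unif} and bounded convergence.
\end{proof}

\begin{lemma}\label{le.lin}
Let $X$ be a reference such that, for every $M$ and all $l<k\le n$,
\begin{equation}\label{eq.res}
\E_M\Big\|\frac1N\sum_{q=l}^{k-1}r_q\Big\|^2\le\frac{C_M}N(t_k-t_l)^{1/2}.
\end{equation}
Then $\max_{k\le n}\E_M\|X_k-\bar X_k\|^2\to0$ for every $M$, and
$$\langle f,\mu_T^N\rangle=\frac1N\sum_if(X_n^i)+\frac1N\sum_k(\mathbf p_{k+1},r_k)+o_\Pb(N^{-1/2}).$$
\end{lemma}

\begin{proof}
By \textbf{S1}, it is enough to work on $\{M_N\le M\}$ for each fixed $M$. From \eqref{eq.stab}, \eqref{eq.gron} and \eqref{eq.res},
\begin{equation}\label{eq.mod}
\E_M\|e_k\|^2\le\frac{C_M}N,\qquad\E_M\|e_k-e_l\|^2\le\frac{C_M}N(t_k-t_l)^{1/2}.
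\end{equation}
The first claim follows from this and Lemma~\ref{le.stab}.

\smallskip\noindent\textbf{Step 1.} Taylor's formula gives
$$\langle f,\mu_T^N\rangle-\frac1N\sum_if(X_n^i)=(\mathbf p_n,e_n)+O\big(\|e_n\|\,(\|e_n\|+\|X_n-\bar X_n\|+N^{-1})\big),$$
and the remainder is $o_\Pb(N^{-1/2})$. By \eqref{eq.e} and summation by parts,
\begin{equation}\label{eq.parts}
(\mathbf p_n,e_n)-\frac1N\sum_k(\mathbf p_{k+1},r_k)=\sum_k(\mathbf p_{k+1}-\mathbf p_k,e_k)+\frac1N\sum_k\big(\mathbf p_{k+1},B_k(\Theta_k)-B_k(X_k)\big).
\end{equation}
It remains to show that the right-hand side is $o_\Pb(N^{-1/2})$.

\smallskip\noindent\textbf{Step 2.} Let $\delta_k^{ij}=\min(1,|X_k^i-\bar X_k^i|+|X_k^j-\bar X_k^j|)$. By \eqref{eq.b}, replacing $B_k(\Theta_k)-B_k(X_k)$ by $\mathrm DB_k(\bar X_k)e_k$ in \eqref{eq.parts} costs at most
$$\frac C{N^3}\sum_{k,i,j}\ell_k^{ij}\big(|e_k^i|+|e_k^j|\big)\big(|e_k^i|+|e_k^j|+\delta_k^{ij}\big).$$
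Under $\E_M$, the part quadratic in $e$ is $O(N^{-3/4})$, by \eqref{eq.ell} and \eqref{eq.mod}. The other part is $o(N^{-1/2})$, by H\"older's inequality with exponents $(4,2,4)$, the bound $(\delta_k^{ij})^4\le(\delta_k^{ij})^2$, and the first claim.

\smallskip\noindent\textbf{Step 3.} We are left with $\frac1N\sum_k(c_k,e_k)$, where
$$c_k^i=N(\mathbf p_{k+1}^i-\mathbf p_k^i)+\frac1N\sum_j\Big[\langle\partial_1b(\bar X_k^i,\bar X_k^j,\cdot),\nu_k^{ij}\rangle^\top\mathbf p_{k+1}^i+\langle\partial_2b(\bar X_k^j,\bar X_k^i,\cdot),\nu_k^{ji}\rangle^\top\mathbf p_{k+1}^j\Big].$$
By \eqref{eq.ell}, $\frac1N\sum_k\|c_k\|^2\le C_M$. In the partial sums of $c$, Lemma~\ref{le.unif} allows us to replace each $\nu$ by $\Gamma$. The uniform law of large numbers on compact sets then allows us to replace the average over $j$ by a $\mu_0$-integral. By the adjoint equation \eqref{eq.adj}, it follows that
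\begin{equation}\label{eq.c}
\max_{k\le n}\Big\|\frac1N\sum_{l<k}c_l\Big\|\to0\quad\text{in probability.}
\end{equation}
Split $[0,T]$ into finitely many intervals of length at most $\varepsilon$, and let $k'$ be the first step in the interval containing $t_k$. By \eqref{eq.mod} and the Cauchy--Schwarz inequality,
$$\E_M\Big|\frac1N\sum_k(c_k,e_k-e_{k'})\Big|\le C_M\varepsilon^{1/4}N^{-1/2}.$$
By \eqref{eq.mod} and \eqref{eq.c}, $\frac1N\sum_k(c_k,e_{k'})$ is a sum of a fixed number of terms that are $o_\Pb(N^{-1/2})$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Weakly dependent noise and proof of Proposition~\ref{pr.var}}

\begin{lemma}\label{le.exp}
Assume \textbf{S1}, that the rules and the data are jointly independent of $\Theta_0$, and that $\E\langle|\cdot|^2,P_k^i+Q_k^i\rangle\le C$. Assume also that for $i\ne j$, $l<k\le n$, and all deterministic measurable $F_q$ with $|F_q|\le\w$,
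\begin{equation}\label{eq.W}
\E\Big|\sum_{q=l}^{k-1}\langle F_q,\nu_q^{ij}-\Gamma\rangle\Big|^2\le C(k-l).
\end{equation}
Then the scheme is admissible, and $\langle f,\eta_T^N\rangle=\mathcal L_N+o_\Pb(1)$, where
$$\mathcal L_N=\mathcal I_N+\frac1{\sqrt N}\sum_k\big(\langle h_{t_k}(\xi_k,\cdot),\bar P_k\otimes\bar Q_k\rangle-\langle h_{t_k},\Gamma\rangle\big)$$
is bounded in $L^2$.
\end{lemma}

\begin{proof}
In each average over $j$, the term $j=i$ is $O(1/N)$ in $L^2$, so such terms are negligible below. The bound \eqref{eq.W} then implies \eqref{eq.E}, \textbf{S2}, and the $L^2$ bound on $\mathcal L_N$. Applied conditionally on $\Theta_0$, it also gives $\E\|\sum_{q=l}^{k-1}\bar D_q\|^2\le C(k-l)$. Hence $\bar X$ satisfies \eqref{eq.res}, and Lemma~\ref{le.lin} applies. Since
$$\frac1N\sum_k(\mathbf p_{k+1},\bar E_k)=\frac1{N^2}\sum_{i,j}\Psi^\circ(\theta_0^i,\theta_0^j)+O(1/N),$$
we obtain from \eqref{eq.init} that
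$$\langle f,\eta_T^N\rangle=\mathcal I_N+\frac1{N^2}\sum_{i\ne j}F^{ij}(\theta_0^i,\theta_0^j)+o_\Pb(1),$$
where
$$F^{ij}(u,u')=\frac1{\sqrt N}\sum_k\big\langle p_{t_{k+1}}(u)\cdot b(\Phi_{t_k}(u),\Phi_{t_k}(u'),\cdot),\nu_k^{ij}-\Gamma\big\rangle.$$
By \eqref{eq.W}, $\E\|F^{ij}\|_{L^2}^2\le C$. By \eqref{eq.pairs}, applied conditionally on the rules and the data, we may replace each $F^{ij}$ by its $\mu_0\otimes\mu_0$-mean. By \eqref{eq.h}, this mean is $N^{-1/2}\sum_k\langle h_{t_k},\nu_k^{ij}-\Gamma\rangle$, up to $O(N^{-1/2})$ in $L^2$. Finally, $N^{-2}\sum_{i,j}\omega_k^{ij}=\bar P_k\otimes\bar Q_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.var}]
For both schemes, \eqref{eq.W} holds by independence across steps. Each of the $N$ averages in \textbf{S1} has bounded mean and variance $O(1/N)$. Chebyshev's inequality and a union bound give \textbf{S1}, so Lemma~\ref{le.exp} applies. For MiVI, we conclude by Lyapunov's CLT. For BbB, the variables $\langle h_{t_k}(\xi_k,\cdot),\bar P_k\otimes\bar Q_k-\gamma^2\rangle$ are independent, with mean and second moment $O(1/N)$. We may thus replace $\bar P_k\otimes\bar Q_k$ by $\gamma^2$ in $\mathcal L_N$, and conclude in the same way.
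\end{proof}

\subsection{The lower bound in Theorem~\ref{th.K}}

Enumerate the pairs $(F,t)$ where $t\in[0,T]$ is rational and $F$ belongs to a countable dense subset of the unit ball of $\mathcal C_c(\R^{2d})$. Let $\varepsilon_N$ be the sum of the corresponding quantities in \textbf{S2}, the $r$-th with weight $2^{-r}$. Under \textbf{S1}, condition \textbf{S2} is equivalent to $\varepsilon_N\to0$ in probability.

In Steps 1--3 we assume that the rules are \emph{deterministic}, with $M_N\le M$ and $\varepsilon_N\to0$. The index $N$ may run along any subsequence.

\smallskip\noindent\textbf{Step 1. A reference adapted to the noise.} Define deterministic maps on $\mathsf S$ by $\Phi_0^i(u)=u$ and
$$\Phi_{k+1}^i(u)=\Phi_k^i(u)+\frac1{N^2}\sum_j\int\big\langle b(\Phi_k^i(u),\Phi_k^j(u'),\cdot),\pi\otimes\omega_k^{ij}\big\rangle\,\mu_0(\di u').$$
They are uniformly bounded, by \eqref{eq.b}, \eqref{eq.ell} and Gronwall's lemma. The particles $X_k^i=\Phi_k^i(\theta_0^i)$ are independent of each other and of the data. Their residual is $r_k=D_k+E_k$, where
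\begin{align*}
D_k^i&=\frac1N\sum_j\big\langle b(X_k^i,X_k^j,\cdot),(\delta_{\xi_k}-\pi)\otimes\omega_k^{ij}\big\rangle,\\
E_k^i&=\frac1N\sum_j\Big\langle b(X_k^i,X_k^j,\cdot)-\int b(X_k^i,\Phi_k^j(u'),\cdot)\,\mu_0(\di u'),\ \pi\otimes\omega_k^{ij}\Big\rangle.
\end{align*}
In both sums, the $j$-th term is bounded by $C\ell_k^{ij}$. Given $\Theta_0$, the $D_k$ are independent and centered. Given $\theta_0^i$, the terms $j\ne i$ of $E_k^i$ are independent and centered. With $\ell_k^2=N^{-2}\sum_{i,j}(\ell_k^{ij})^2$, we get $\E\|D_k\|^2\le C\ell_k^2$ and $\E\|E_k\|^2\le C\ell_k^2/N$. Therefore, by \eqref{eq.ell},
$$\E\Big\|\frac1N\sum_{q=l}^{k-1}r_q\Big\|^2\le\frac C{N^2}\sum_{q=l}^{k-1}\ell_q^2\le\frac{C_M}N(t_k-t_l)^{1/2}.$$
Lemma~\ref{le.lin} gives $\max_k\E\|X_k-\bar X_k\|^2\to0$ and
\begin{equation}\label{eq.three}
\langle f,\mu_T^N\rangle=\frac1N\sum_if(X_n^i)+\frac1N\sum_k(\mathbf p_{k+1},E_k)+\frac1N\sum_k(\mathbf p_{k+1},D_k)+o_\Pb(N^{-1/2}).
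\end{equation}

\smallskip\noindent\textbf{Step 2. The three terms of \eqref{eq.three}.} By independence, the average $\frac1N\sum_i[f(X_n^i)-f(\Phi_T(\theta_0^i))]$ has variance $o(1/N)$. Denote its mean by $m_N$.

The second term equals $N^{-2}\sum_{i,j}(\Psi^{ij})^\circ(\theta_0^i,\theta_0^j)$, with the uniformly bounded kernels
$$\Psi^{ij}(u,u')=\frac1N\sum_kp_{t_{k+1}}(u)\cdot\big\langle b(\Phi_k^i(u),\Phi_k^j(u'),\cdot),\pi\otimes\omega_k^{ij}\big\rangle.$$
We have $N^{-2}\sum_{i,j}\|\Psi^{ij}-\Psi\|_{L^2}^2\to0$. Indeed, by the Cauchy--Schwarz inequality and \eqref{eq.ell}, replacing $\Phi_k^i$ and $\Phi_k^j$ by $\Phi_{t_k}$ makes a mean square error of at most $C_M\max_k\E\|X_k-\bar X_k\|^2$. Lemma~\ref{le.unif} then applies. By \eqref{eq.pairs}, we may thus replace $\Psi^{ij}$ by $\Psi$ in the second term, at a cost $o_\Pb(N^{-1/2})$.

For the third term, let
$$Y_k=\langle h_{t_k},(\delta_{\xi_k}-\pi)\otimes\bar P_k\otimes\bar Q_k\rangle.$$
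We claim that $\frac1N\sum_k\E|(\mathbf p_{k+1},D_k)-Y_k|^2\to0$. First replace $X$ by $\bar X$ in $D_k$. The error is at most $CN^{-2}\sum_{i,j}\ell_k^{ij}\delta_k^{ij}$, with $\delta_k^{ij}$ as in Lemma~\ref{le.lin}. Its mean square, averaged over $k$, tends to $0$ by the Cauchy--Schwarz inequality and \eqref{eq.ell}. Next, apply \eqref{eq.pairs} conditionally on $\xi_k$ to integrate out $\Theta_0$. The mean square error is at most $C\ell_k^2/N$. Finally, the diagonal terms and the change from $t_{k+1}$ to $t_k$ contribute $O(N^{-3/4})$. This proves the claim.

The variables $(\mathbf p_{k+1},D_k)-Y_k$ are independent and centered given $\Theta_0$. Hence the third term equals $\frac1N\sum_kY_k+o_\Pb(N^{-1/2})$. With \eqref{eq.init}, we have shown that
$$\langle f,\eta_T^N\rangle-\sqrt N\,m_N=\mathcal I_N+\frac1{\sqrt N}\sum_kY_k+o_\Pb(1).$$
The right-hand side is, up to $o_\Pb(1)$, a sum of independent centered terms. They are uniformly $O(N^{-1/4})$ by \eqref{eq.ell}, and their total variance
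$$s_N^2=\VI+\frac1N\sum_k\Var_\xi\langle h_{t_k}(\xi,\cdot),\bar P_k\otimes\bar Q_k\rangle$$
is bounded. By Lindeberg's CLT, the left-hand side converges to $\mathfrak N(0,s_\infty^2)$ along any subsequence on which $s_N^2\to s_\infty^2$.

\smallskip\noindent\textbf{Step 3. We have $s_\infty^2\ge V_K$.} The sets $\{\langle|\cdot|^{12},P+Q\rangle\le R\}$ are compact in $\mathcal R_K$. Since $M_N\le M$, the measures $\frac1n\sum_k\delta_{(t_k,\bar P_k,\bar Q_k)}$ are tight on $[0,T]\times\mathcal R_K$. Pass to a further subsequence, and disintegrate the limit as $T^{-1}\di t\,\Lambda_t(\di P,\di Q)$. By \textbf{S2}, for all $t\le T$ and $F\in\mathcal C_b(\R^{2d})$,
$$\int_0^t\E_{\Lambda_v}\langle F,P\otimes Q\rangle\,\di v=t\,\langle F,\gamma^2\rangle.$$
So $\Lambda_t$ is unbiased for almost every $t$. The function $(t,P,Q)\mapsto\Var_\xi\langle h_t,P\otimes Q\rangle$ is continuous and nonnegative. Hence
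$$s_\infty^2\ge\VI+\int_0^T\E_{\Lambda_t}\Var_\xi\langle h_t,P\otimes Q\rangle\,\di t\ge V_K.$$
If $V_K=0$, \eqref{eq.lower} is trivial. Otherwise the Gaussian limit is nondegenerate, so the distribution functions converge uniformly. Among intervals of length $2a$, the centered one has the largest Gaussian mass. This proves \eqref{eq.lower} for deterministic rules.

\smallskip\noindent\textbf{Step 4. Random rules.} Choose $\epsilon_N'\to0$ such that $\Pb(\varepsilon_N>\epsilon_N')\to0$. Let $\mathcal A_N$ be the set of deterministic $K$-point arrays with $M_N\le M$ and $\varepsilon_N\le\epsilon_N'$. Steps 1--3 apply to every sequence of elements of the sets $\mathcal A_N$. Hence \eqref{eq.lower} holds with an additional supremum over $\mathcal A_N$ inside the limit. By exogeneity, conditioning on the rules does not change the law of the data and the initialization. The left-hand side of \eqref{eq.lower} is therefore at most
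$$\Pb(\sqrt{V_K}\,|G|\le a)+\limsup_N\Pb(M_N>M).$$
Let $M\to\infty$. The variance bound follows from the identity $\E(Z-c)^2=\int_0^\infty2a\,\Pb(|Z-c|>a)\,\di a$ and Fatou's lemma. \qed

\subsection{Stratified schemes: end of the proof of Theorem~\ref{th.K} and proof of Theorem~\ref{th.aware}}\label{sec.strat}

\paragraph{The construction.}
Fix an integer $L$. A \emph{block} is a vector $U_r=(\varsigma(r)-U_r')/L$, $r\le L$, where $\varsigma$ is a uniform permutation of $\{1,\dots,L\}$ and the $U_r'$ are independent and uniform on $[0,1]$. Each $U_r$ is uniform. For $F\in L^2[0,1]$,
\begin{equation}\label{eq.lhs}
\Var\Big(\sum_{r\le L}F(U_r)\Big)=L\,\mathsf e_L(F),
\end{equation}
where $\mathsf e_L(F)$ is the squared $L^2$ distance from $F$ to the functions that are constant on each interval $((r-1)/L,r/L]$. As $L\to\infty$, $\mathsf e_L\to0$ uniformly on compact subsets of $L^2[0,1]$. A \emph{stream} is a concatenation of independent blocks.

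Partition $[0,T]\times\mathsf D$ into finitely many Borel cells. Give each cell $c$ an unbiased law $\Lambda_c$ on $\mathcal R_K$, a Borel map $\mathsf T_c$ sending the uniform law on $[0,1]$ to $\Lambda_c$, and an independent stream. At step $k$, find the cell $c$ containing $(t_k,\xi_k)$, read the next unused entry $U$ of its stream, and set $(P_k,Q_k)=\mathsf T_c(U)$. Each neuron then draws, independently, one forward vector from $P_k$ and one backward vector from $Q_k$. This is a $K$-point scheme.

Given the data, any forward vector and any backward vector of the same step have joint law $\gamma^2$. Moreover, the steps split into conditionally independent groups of size at most $L$. This gives \eqref{eq.W}, with a constant depending on $L$. It also shows that each average in \textbf{S1} has mean at most $c_0=2T\langle|\cdot|^{12},\gamma\rangle$ and fourth central moment $O(N^{-2})$. Thus $\Pb(M_N>c_0+1)\to0$, and Lemma~\ref{le.exp} applies.

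In $\mathcal L_N$ we may replace $\bar P_k\otimes\bar Q_k$ by $P_k\otimes Q_k$. Indeed, given the data and the streams, the resulting errors are independent and centered, and each has second moment $O(1/N)$.

\paragraph{Proof of item 2 of Theorem~\ref{th.K}.}
For unbiased $\Lambda$, Jensen's inequality shows that the seminorm
$$F\mapsto\big(\E_\Lambda\Var_\xi\langle F,P\otimes Q\rangle\big)^{1/2}$$
is at most the norm of $L^2(\Gamma)$. Since $t\mapsto h_t$ is continuous in $L^2(\Gamma)$, the functions minimized in \eqref{eq.VK} are equicontinuous in $t$. In particular $v_K$ is continuous. Given $\varepsilon>0$, we can therefore choose cells of the form (interval)$\times\mathsf D$ and laws $\Lambda_c$ such that, with $c(t)$ the cell at time $t$,
$$\VI+\int_0^T\E_{\Lambda_{c(t)}}\Var_\xi\langle h_t,P\otimes Q\rangle\,\di t\le V_K+\varepsilon.$$
The scheme is then exogenous. Split the $k$-th term of $\mathcal L_N$ as
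$$\langle h_{t_k}(\xi_k,\cdot)-\E_\xi h_{t_k},P_k\otimes Q_k\rangle+\langle\E_\xi h_{t_k},P_k\otimes Q_k-\gamma^2\rangle.$$
The first parts are orthogonal to each other and to all the second parts. Within a block, times differ by $O(1/N)$, so \eqref{eq.lhs} applies to the second parts up to $o(1)$. By Lyapunov's CLT for the independent blocks, $\langle f,\eta_T^N\rangle$ has a centered Gaussian limit with variance
$$\VI+\int_0^T\Big(\E_{\Lambda_{c(t)}}\Var_\xi\langle h_t,P\otimes Q\rangle+\mathsf e_L(F_t)\Big)\di t.$$
Here $F_t(U)=\langle\E_\xi h_t,P\otimes Q\rangle$ with $(P,Q)=\mathsf T_{c(t)}(U)$. For large $L$, this variance lies in $[V_K,V_K+2\varepsilon]$.

We conclude by a diagonal argument. At width $N$, use the construction with $\varepsilon=1/r(N)$. If $r(N)\to\infty$ slowly enough, then $\Pb(M_N>c_0+1)\to0$, $\varepsilon_N\to0$ in probability, and the law of $\langle f,\eta_T^N\rangle$ tends to $\mathfrak N(0,V_K)$. Since $c_0$ does not depend on the construction, the resulting scheme is admissible. \qed

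\paragraph{Proof of Theorem~\ref{th.aware}.}
Take $K=1$ and the same map $\mathsf T$ in every cell. Let $\mathsf Z_k\in\R^{2d}$ be the pair used at step $k$, and let $\tilde h_t=h_t-\E_zh_t$. Then
$$\mathcal L_N=\mathcal I_N+\frac1{\sqrt N}\sum_k\big(\E_zh_{t_k}(\xi_k,\cdot)-\langle h_{t_k},\Gamma\rangle\big)+\mathcal E_N,\qquad\mathcal E_N=\frac1{\sqrt N}\sum_k\tilde h_{t_k}(\xi_k,\mathsf Z_k).$$
The sum of the first two terms converges to $\mathfrak N(0,\VB)$.

The map $(t,\xi)\mapsto\tilde h_t(\xi,\mathsf T(\cdot))$ is continuous from a compact set into $L^2[0,1]$. Given $\varepsilon>0$, first choose $L$ such that $\mathsf e_L\le\varepsilon$ on its image. Then choose cells so small that, on each cell $c$, the map stays within squared distance $\varepsilon/L$ of one of its values $F_c$.

Condition on the data. Replacing each term of $\mathcal E_N$ by the corresponding $F_c$ makes centered errors, which are independent across groups of size at most $L$. Their total second moment is at most $T\varepsilon$. After this replacement, each cell contributes complete blocks and at most one incomplete block. By \eqref{eq.lhs}, the resulting sum has second moment at most $T\varepsilon+O(1/N)$. Hence $\limsup_N\E\mathcal E_N^2\le4T\varepsilon$. The diagonal argument above completes the proof. \qed

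\subsection{Proof of Theorem~\ref{th.size}}

\paragraph{Item 1.}
For unbiased $\Lambda$, the cross term vanishes when we expand the variance, so
\begin{equation}\label{eq.pyth}
\E_\Lambda\Var_\xi\langle h_t,P\otimes Q\rangle=\Var_\xi(\E_zh_t)+\E_\Lambda\Var_\xi\langle h_t,P\otimes Q-\gamma^2\rangle.
\end{equation}
This gives $V_K\ge\VB$. Now let $P$ and $Q$ be the empirical measures of two independent $\gamma$-samples of size $K$. Pairing the samples by cyclic shifts writes $P\otimes Q$ as an average of $K$ empirical measures, each made of $K$ independent pairs. The last term of \eqref{eq.pyth} is then at most $\E_\xi\Var_z(h_t)/K$.

\paragraph{Item 2.}
We use a variance inequality of Brascamp--Lieb type, and recall its short proof. Let $\Pi_x=\hat x\hat x^\top\oplus\hat x\hat x^\top$, an orthogonal projection of $\R^{2d}$. Let $\mathsf C_x$ be the conditional expectation given $\Pi_xz$ in $L^2(\gamma^2)$. On the Wiener chaos of order $r\ge1$, identified with symmetric $r$-tensors, $\mathsf C_x$ acts as $\Pi_x^{\otimes r}$. We have $\Pi_x^{\otimes r}\preceq\Pi_x\otimes I^{\otimes(r-1)}$ and $\E_\xi\Pi_x\preceq\lambda I$. Thus, for every centered $F\in L^2(\gamma^2)$,
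$$\E_\xi\E_z(\mathsf C_xF)^2\le\lambda\,\E_zF^2.$$
By \eqref{eq.h}, $\tilde h_t=h_t-\E_zh_t$ depends on $z$ only through $\Pi_xz$. With $F=\E_\xi\tilde h_t$, we obtain
$$\E_zF^2=\E_\xi\E_z[\tilde h_t\,\mathsf C_xF]\le\big(\E_\xi\Var_zh_t\big)^{1/2}\big(\lambda\,\E_zF^2\big)^{1/2}.$$
Hence $\Var_z(\E_\xi h_t)\le\lambda\,\E_\xi\Var_z(h_t)$. Integrating in $t$ gives $\Delta_0\le\lambda\Delta$.

\begin{remark}\label{re.out}
Suppose that $w=(w',w'')$ and $s(w,x)=\sigma(w',w''\cdot x)$, where $w'$ collects output weights or biases. Let $z'$ denote the corresponding coordinates of $z$. The same argument, applied conditionally on $z'$ to $h_t-\E[h_t|\xi,z']$, gives
$$V_1-\VB\ge(1-\lambda)\int_0^T\E\Var(h_t\,|\,\xi,z')\,\di t.$$
\end{remark}

\paragraph{Item 3.}
Fix $t$, and suppose that $v_K(t)=\Var_\xi(\E_zh_t)$. We show that $\E_zh_t=0$ $\pi$-a.e. Since $\VB>\VI$, this will prove $V_K>\VB$.

The unbiased laws form a tight, weakly closed set, and the functional in \eqref{eq.VK} is lower semicontinuous. So the infimum is attained, and the last term of \eqref{eq.pyth} vanishes at a minimizer. By \eqref{eq.h}, $\langle h_t,P\otimes Q-\gamma^2\rangle$ is the sum of $\kappa y\langle a_t(x,\cdot),Q-\gamma\rangle$ and a function of $x$ alone. As $\Var(y|x)>0$, there is a finitely supported $Q$ such that
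\begin{equation}\label{eq.exact}
\langle a_t(x,\cdot),Q\rangle=\langle a_t(x,\cdot),\gamma\rangle
\end{equation}
for almost every $x$. By continuity, this holds on the whole support of the input law.

Let $O$ be an open ball in this support with $0\notin O$, and fix $x\in O$. For $\nu\in\{Q,\gamma\}$ and a smooth function $\chi$ on $\R$ whose derivative has polynomial growth, set
$$\mathsf A_\nu[\chi]=\iint p_t(u)\cdot\nabla_\theta\big[\chi\big((m+g(\rho)\zeta)\cdot x\big)\big]_{\theta=\Phi_t(u)}\,\nu(\di\zeta)\,\mu_0(\di u).$$
Then $\mathsf A_\nu[\tanh(r\,\cdot)]=\langle a_t(rx,\cdot),\nu\rangle$. For $\nu=Q$, this function of $r$ is real analytic on $\R$, because $Q$ and $\mu_0$ have compact support. For $\nu=\gamma$, it is smooth on $\R$. It is also real analytic on $(0,\infty)$, as one sees by moving the dependence on $r$ and $\theta$ into the Gaussian density. By \eqref{eq.exact}, the two functions agree near $r=1$, and hence on $[0,\infty)$.

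All the odd derivatives of $\tanh$ at $0$ are nonzero. Differentiating at $r=0$ therefore shows that $\mathsf A_Q$ and $\mathsf A_\gamma$ agree on odd monomials. Summing the sine series, by dominated convergence,
$$S(r):=\mathsf A_Q[\sin(r\,\cdot)]=\mathsf A_\gamma[\sin(r\,\cdot)],\qquad r\in\R.$$
The first expression extends to an entire function of exponential type. The second is $O(e^{-cr^2})$ for some $c>0$, because
$$\int\sin\big(r(m+g(\rho)\zeta)\cdot x\big)\,\gamma(\di\zeta)=\sin(r\,m\cdot x)\,e^{-r^2g(\rho)^2|x|^2/2}$$
and $g$ is bounded below on the compact set $\Phi_t(\mathsf S)$. The Fourier transform of $S$ is thus compactly supported, by the Paley--Wiener theorem, and real analytic, by the Gaussian decay. Hence $S=0$.

It follows that $\mathsf A_Q$ vanishes on odd monomials, and then on $\tanh$ by analyticity in $r$. So the real analytic function $x\mapsto\langle a_t(x,\cdot),Q\rangle$ vanishes on $O$, and hence on $\R^d$. By \eqref{eq.exact} and \eqref{eq.h}, $\E_zh_t=0$ $\pi$-a.e., as claimed.

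If $K_N\le K$ along a subsequence, the lower bound of Theorem~\ref{th.K} applies along it and excludes the limit $\mathfrak N(0,\VB)$. If $K_N\to\infty$, we use that $V_K\to\VB$ by item 1. The diagonal argument of Section~\ref{sec.strat}, with $K$ growing slowly enough, then gives the required scheme. \qed

\subsection{Proof of Theorem~\ref{th.table}}

\paragraph{The expansion.}
Given the indices, two distinct terms of the sum in \eqref{eq.W} are independent if they use disjoint entries of the table. The $q$-th term is centered unless $I_q^j=J_q^i$. By \eqref{eq.T}, the left-hand side of \eqref{eq.W} is thus at most $C(k-l)+C(k-l)^2/N$, which proves \eqref{eq.W}. In the same way, each average in \textbf{S1} has bounded mean and variance $O(1/N)$, so \textbf{S1} holds. Lemma~\ref{le.exp} gives $\langle f,\eta_T^N\rangle=\mathcal L_N+o_\Pb(1)$. Define
$$\mathcal S_N=\mathcal I_N+\frac1{\sqrt N}\sum_k\big(\E_zh_{t_k}(\xi_k,\cdot)-\langle h_{t_k},\Gamma\rangle\big)+\frac{\sqrt N}{L_N}\sum_{r\le L_N}\big(H(\zeta_r)-\langle H,\gamma\rangle\big).$$
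This sum of independent centered variables is bounded in $L^4$, and converges in distribution to $\mathfrak N(0,V(\beta))$.

\paragraph{The lower bound.}
The $k$-th term of $\mathcal L_N$ is an average over $(i,j)$ of the variables $h_{t_k}(\xi_k,\zeta_{I_k^j},\zeta_{J_k^i})-\langle h_{t_k},\Gamma\rangle$. Condition on the indices. If $I_k^j\ne J_k^i$, the expectation of the product of this variable with $\mathcal S_N$ is
$$\frac1{\sqrt N}\Var_\xi(\E_zh_{t_k})+\frac{\sqrt N}{L_N}\Cov_\gamma(h_{t_k}^1+h_{t_k}^2,H).$$
Otherwise it is $O(N^{-1/2})$, and by \eqref{eq.T} this case concerns an expected proportion $O(1/N)$ of the pairs. Summing, we get $\E[\mathcal L_N\mathcal S_N]\to V(\beta)$.

Since $\mathcal L_N$ is bounded in $L^2$ and $\mathcal S_N$ in $L^4$, their product is uniformly integrable. Any limit in distribution $(\mathcal L,\mathcal S)$ of a subsequence of $(\mathcal L_N,\mathcal S_N)$ therefore satisfies $\E\mathcal S=0$ and $\E[\mathcal L\mathcal S]=\E\mathcal S^2=V(\beta)$. By the Cauchy--Schwarz inequality, $\Var\mathcal L\ge V(\beta)$. The variance is lower semicontinuous under convergence in distribution, so the lower bound follows.

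\paragraph{The optimal scheme.}
Independent uniform indices satisfy \eqref{eq.T}. Let $\gamma_N$ be the empirical measure of the table. The variables $\langle h_{t_k}(\xi_k,\cdot),\bar P_k\otimes\bar Q_k-\gamma^2\rangle$ have second moment $O(1/N)$. Given the table, they are independent, with means $\langle\E_\xi h_{t_k},\gamma_N\otimes\gamma_N-\gamma^2\rangle$. Their sum divided by $\sqrt N$ therefore equals
$$\sqrt N\Big\langle\int_0^T\E_\xi h_t\,\di t,\ \gamma_N\otimes\gamma_N-\gamma^2\Big\rangle+o_\Pb(1)=\sqrt N\langle H,\gamma_N-\gamma\rangle+o_\Pb(1),$$
by the Hoeffding decomposition. Thus $\mathcal L_N=\mathcal S_N+o_\Pb(1)$, which proves the convergence.

Finally, $h_t^1(z^1)$ and $h_t^2(z^2)$ are, after centering, orthogonal components of $\E_\xi h_t$. By the Cauchy--Schwarz inequality,
$$\Var_\gamma(H)\le2T\int_0^T\big(\Var_\gamma h_t^1+\Var_\gamma h_t^2\big)\,\di t\le2T\Delta_0,$$
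that is, $V(2T)-\VB\le\Delta_0$. \qed

\end{document}
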